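\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.05in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{coro}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{alg}{Algorithm}
\numberwithin{equation}{section}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\Zn}{\mathbb Z_n}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\cum}{cum}
\DeclareMathOperator{\Test}{Test}

\begin{document}
\title[Blind deconvolution below the coherence barrier]{Blind Deconvolution under Random Masks\\ below the Coherence Barrier}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An unknown kernel $h$ is convolved with $L$ randomly masked copies of an unknown signal $x\in\C^n$. If $h$ is band-limited with coherence $\mu$, recovering a general signal takes $\mu$ masks. We show that, up to logarithmic factors, the kernel can be learned from $\sqrt\mu$ masks whatever the signal, and that no estimator can do with fewer. We then give a polynomial-time algorithm that recovers an arbitrary kernel and an arbitrary $K$-sparse signal from $O((\kappa+\min\{\sqrt\mu,\sqrt{\kappa K}\})\log n)$ masks, where $\kappa$ measures how many sources overlap after blurring. Recovery is exact without noise. For noise independent of the masks, the error is an absolute constant times the noise level. For random supports, the number of masks needed is $1+K\mu/n$ up to logarithms, and our algorithm uses $1+K\mu/n+\sqrt\mu\min\{1,K/\sqrt n\}$. We prove that, under Gaussian noise, the additional term is necessary for all low-degree polynomial estimators, for every passband and every admissible mask distribution.
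\end{abstract}
\maketitle

\section{Introduction}
\subsection{Problem Setup}
In random mask imaging one records the circular convolutions
\begin{equation}\label{eq:time}
y_l=h\circledast(d_l\odot x)+z_l,\qquad l=1,\dots,L,
\end{equation}
where $\odot$ is the entrywise product. The masks $d_l\in\C^n$ are known, while the kernel $h$, the signal $x$ and the noise $z_l$ are not. The aim is to find $h$ and $x$, up to a reciprocal scaling, from few masks. Throughout the paper the masks belong to the following class, introduced by Li and Xia \cite{LX}.

\begin{defn}
The masks are \emph{admissible with parameter $\nu\ge1$} if their entries $d_{l,j}$ are independent copies of a complex random variable $d$ with $|d|\le\nu$, $\E d=0$ and $\E|d|^2=1$.
\end{defn}

The severity of the blur is measured by the coherence $\mu=\|\widehat h\|_\infty^2/\|h\|_2^2\in[1,n]$. A kernel that passes $r$ frequencies with equal gain has $\mu=n/r$. Each mask then yields $r$ numbers, so a general signal requires $L\ge\mu$ \cite[Remark 1]{BR}. We call this the coherence barrier. The counting argument applies neither to the kernel nor to sparse signals, which leaves two questions.
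\begin{enumerate}
\item[(i)] How many masks are needed to learn the kernel when the signal is arbitrary and unknown?
\item[(ii)] If the signal is sparse and the kernel is arbitrary, how many masks are needed to recover both, and how many are needed in polynomial time?
\end{enumerate}
Question (ii) is the general form of the second question of \cite{LX}, where the case of a general sparse signal and a kernel without short support is left open. The sparse problem is also raised in \cite[Section 5]{BR}.

\subsection{Related Works}
\subsubsection{General Signal Case}
Tang and Recht \cite{TR} and Bahmani and Romberg \cite{BR} proved that nuclear norm minimization succeeds with $\mu\,\mathrm{polylog}(n)$ masks. Li and Xia \cite{LX} extended this to admissible masks and noisy data, with noise amplification $\sqrt n$. Ling and Strohmer \cite{LS} analyzed a least squares method in which the unknown gains are inverted. In the neighbouring problem of coded diffraction, the optimal sampling rate of PhaseLift was recently obtained in \cite{HL}. These results recover a general signal, so they do not address the range in which such a signal is not identifiable.

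\subsubsection{Subspace Signal or Sparse Signal Case}
Signals in a known subspace are treated in \cite{Ah,HA}, and sparse signals with a known kernel in \cite{BRc}. Specially designed masks are considered in \cite{BRn}, and sparse calibration of a Gaussian sensing matrix in \cite{LLB}.

The closest work is \cite{LX}. For a $K$-sparse unit vector $x$, its Theorem 2.3 approximates the kernel when
\[
L\gtrsim \nu^2\sqrt{1+\mu_hK}\,\|x\|_\infty^{-2}\log n,
\]
where $\mu_h$ is the largest correlation between shifts of $h$ to distinct points of $\supp x$. For entries of equal size this is at least $K\log n$. Its Theorem 2.4 then approximates $x$ when $L\gtrsim\nu^2\mu_0\log n$, where $\mu_0$ is the coherence of the estimated kernel. One can also apply compressed sensing to each frequency separately, with about $K\log(en/K)$ masks. For band-limited kernels and general sparse signals, the best guarantees known to us therefore require $\min\{\mu,K\}$ masks, up to logarithms.

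\subsection{Our Contributions}
For Question (i), Theorems \ref{thm:kernel} and \ref{thm:kernel-lower} show that the answer is $\sqrt\mu$. Thus there is a wide range of $L$ in which the blur can be calibrated although the scene cannot be recovered.

For Question (ii), Theorem \ref{thm:sparse} gives exact and stable recovery in polynomial time. It assumes no short support, no separation and no dominant entry. Theorem \ref{thm:lowdeg} gives a matching lower bound for low-degree polynomials. The table summarizes the results up to logarithmic factors. Its last two rows concern random supports.

\begin{center}\small
\begin{tabular}{lll}
\hline
Task & Number of masks & Lower bound holds for\\
\hline
$h$ and general $x$ \cite{BR,TR} & $\mu$ & all estimators\\
$h$ alone, general $x$ & $\sqrt\mu$ & all estimators\\
$h$ and sparse $x$ & $1+K\mu/n$ & all estimators\\
the same in polynomial time & $1+K\mu/n+\sqrt\mu\min\{1,K/\sqrt n\}$ & low-degree polynomials\\
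\hline
\end{tabular}
\end{center}

With so few masks the restricted isometry property can fail even for known $h$, because a cluster of neighbouring sources may be almost invisible. We use instead a self-normalized support test. It selects no index outside the true support, so only the conditioning on that support matters.

Several ingredients come from other problems. Correcting the diagonal of a Gram matrix is a known device for unbalanced matrices \cite{FP,CLCPC}. Eliminating the kernel is the cross-relation method \cite{XLTK}. Stagewise selection and its comparison with an oracle run come from \cite{DTDS,TG}. Trying every coordinate as a seed is used in sparse principal component analysis, where a threshold of a similar shape appears \cite{DKWB}. The low-degree bound starts from the cumulant inequality of Schramm and Wein \cite{SW}.

\subsection{Notations and Definitions}
Positions and frequencies lie in $\Zn$, with $n\ge2$. We put $\omega=e^{-2\pi\mathrm i/n}$, $\widehat v_k=\sum_jv_j\omega^{jk}$ and $M=\diag(\omega^k)_{k\in\Zn}$. The symbol $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_F$ is the Frobenius norm, and $\dist(a,b)=\min_\phi\|a-e^{\mathrm i\phi}b\|$. The constants $C,c$ and those hidden in $\lesssim$ are absolute. Vectors supported in $U$ form the space $\C^U$.

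Let $u=\widehat h$. Define the \emph{code} of position $j$ and the maps $A_k:\C^n\to\C^L$ by
\[
c_j=L^{-1/2}(d_{1,j},\dots,d_{L,j})^T,\qquad A_kv=\sum_jv_j\omega^{jk}c_j .
\]
With $Y=L^{-1/2}[\widehat y_1,\dots,\widehat y_L]$ and $Z=L^{-1/2}[\widehat z_1,\dots,\widehat z_L]$, the model \eqref{eq:time} reads
\begin{equation}\label{eq:model}
Y=\sum_jx_jM^ju\,c_j^T+Z,\qquad\text{or}\qquad Y_k=u_kA_kx+Z_k,
\end{equation}
where $Y_k,Z_k\in\C^L$ are the rows written as columns.

In all upper bounds, $u$, $x$ and $Z$ are arbitrary but fixed independently of the masks. We normalize $\|u\|=\|x\|=1$ and assume $\eta:=\|Z\|_F\le1$. The estimators do not use this normalization. We write $S=\supp x$, $K=|S|$, $p_j=|x_j|^2$, and
\begin{equation}\label{eq:kappa}
w_k=|u_k|^2+\|Z_k\|^2,\qquad \kappa(U)=\max_{v\in\C^U,\ \|v\|=1}\sum_kw_k|\widehat v_k|^2 .
\end{equation}
Finally, $\kappa=\kappa(S)\ge1$ and $\mu=\kappa(\Zn)=n\max_kw_k$. For $Z=0$ this $\mu$ is the usual coherence. In general both parameters include the noise spectrum. Spectrally flat noise, with $\|Z_k\|^2\lesssim\eta^2/n$, changes them by $O(\eta^2)$.

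\subsection{Organization}
Section \ref{sec:main} states the results and the algorithm. Sections \ref{sec:kernel}--\ref{sec:lowdeg} prove the results in order. Section \ref{sec:gram} proves the main concentration lemma.

\section{Main Results}\label{sec:main}
\subsection{General Signal Case}
Let $G\in\C^{n\times n}$ have columns $g_j=M^{-j}Y\overline{c_j}$. These are the Fourier transforms of the rows of the matrix $H$ in \cite[Theorem 2.3]{LX}, where the longest row is selected. We combine all of them and remove a diagonal bias:
\begin{equation}\label{eq:W}
W=GG^*-\frac nL\diag(\|Y_k\|^2)_{k\in\Zn}.
\end{equation}

\begin{thm}\label{thm:kernel}
Let $x$ be any signal, and let $u^\#$ be a unit eigenvector for the largest eigenvalue of $W$. With probability at least $1-1/n$,
\[
\dist(u^\#,u)\lesssim\nu\sqrt{\frac{\log n}{L}}+\frac{\nu^2\sqrt{\mu\log n}}{L}.
\]
\end{thm}

For the lower bounds, fix any $\Omega\subseteq\Zn$ with $r\ge1$ elements. A \emph{random-phase kernel on $\Omega$} has $u_k=r^{-1/2}\epsilon_k$ for $k\in\Omega$ and $u_k=0$ otherwise, where the $\epsilon_k$ are independent and uniform on the unit circle. In these bounds the kernel, signal, noise and masks are independent, and the estimator knows $\Omega$.

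\begin{thm}\label{thm:kernel-lower}
Let $u$ be a random-phase kernel on $\Omega$, let $x\sim\mathcal{CN}(0,I/n)$, and let $Z=0$, so that $\mu=n/r$. Every unit vector $u^\#$ computed from $Y$ and the masks satisfies
\[
\E|u^*u^\#|^2\le\frac{4\nu^2L^2}{\mu}+\frac2r+rL\exp\Big(-\frac{\mu}{8\nu^2L}\Big).
\]
\end{thm}

\begin{remark}
Let $\nu$ be fixed, $r\to\infty$ and $\mu\ge\log^3n$. If $L=o(\sqrt\mu)$, every estimator is asymptotically orthogonal to the kernel. If $L/\sqrt{\mu\log n}\to\infty$, the estimator of Theorem \ref{thm:kernel} is consistent.
\end{remark}

\subsection{Sparse Signal Case}
We need two more parameters. Let $I$ be a shortest cyclic interval containing $\supp h$, and let
\[
N=\max_\tau|S\cap(I+\tau)|.
\]
Next put $\Sigma=\E YY^*=\sum_ip_iM^iuu^*M^{-i}+ZZ^*$ and $\Sigma_j=M^{-j}\Sigma M^j$, and let
\begin{equation}\label{eq:gamma}
\gamma=\min_{s\in S}\bigg[\frac{u^*\Sigma_su}{p_s}+\Big(\frac1{p_s}\sum_{j\in S\setminus\{s\}}\tr(\Sigma_s\Sigma_j)\Big)^{1/2}\bigg].
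\end{equation}
This measures the cost of starting from a single source. Corollary \ref{cor} replaces it by explicit quantities.

\begin{thm}\label{thm:sparse}
Let $L$ be even.
\begin{enumerate}
\item[(a)] Suppose that
\[
L\ge C\nu^2\big(\kappa+\min\{\sqrt\mu,\ \gamma,\ N\}\big)\log n .
\]
With probability at least $1-1/n$, the output of Algorithm \ref{alg} satisfies
\begin{equation}\label{eq:goal}
\supp x^\#\subseteq S\qquad\text{and}\qquad\|u^\#(x^\#)^T-ux^T\|_F\le C\|Z\|_F .
\end{equation}
\item[(b)] If $L\ge C\nu^2\kappa\log^2n$, the same holds for the exhaustive variant of the algorithm.
\end{enumerate}
\end{thm}

\begin{coro}\label{cor}
Let $L$ be even.
\begin{enumerate}
\item[(a)] For every support, Algorithm \ref{alg} satisfies \eqref{eq:goal} with probability at least $1-1/n$ if
\[
L\ge C\nu^2\big(\kappa+\min\{\sqrt\mu,\sqrt{\kappa K}\}\big)\log n .
\]
When $Z=0$, one may replace $\sqrt{\kappa K}$ by $\sqrt\kappa/\|x\|_\infty$.
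\item[(b)] Fix $u$, $Z$ and the $K$ nonzero amplitudes of $x$, and place the amplitudes at distinct uniformly random positions. Let $0<\beta<1$. Algorithm \ref{alg} satisfies \eqref{eq:goal} with probability at least $1-\beta-2/n$ if either
\[
L\ge\frac{C\nu^2}{\sqrt\beta}\Big(1+K\sqrt{\frac\mu n}\Big)\log n
\quad\text{or}\quad
L\ge C\nu^2\Big(\frac{K\mu}n+\sqrt\mu+\log n\Big)\log n .
\]
For the exhaustive variant, $L\ge C\nu^2(K\mu/n+\log n)\log^2n$ suffices.
\end{enumerate}
\end{coro}

\begin{remark}
For $Z=0$, the parameter $\kappa$ is the maximum of $\|h\circledast v\|^2/\|h\|^2$ over unit $v\in\C^S$. Gershgorin's theorem and the Cauchy--Schwarz inequality give $\kappa\le\min\{\mu,1+\mu_hK,N\}$. Hence $C\nu^2N\log n$ masks give exact recovery of both unknowns. In comparison, \cite[Corollary 2.1]{LX} approximates the kernel when $N=1$ and $\|x\|_\infty\ge c$.
\end{remark}

The term $K\mu/n$ cannot be removed by any method. If $u$ has $r$ nonzero entries and $rL<K$, the measurements are not injective on $\C^S$ even when $u$ and $S$ are known. The next theorem concerns the remaining term.

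\begin{thm}\label{thm:lowdeg}
Let $u$ be a random-phase kernel on $\Omega$, and let $1\le K\le n$. Let the $x_j$ be independent, equal to $K^{-1/2}$ times a uniform phase with probability $K/n$, and zero otherwise. Let the rows of $Z$ in $\Omega$ have independent $\mathcal{CN}(0,\sigma^2/(rL))$ entries, where $0<\sigma\le1$, and let the other rows vanish. Suppose that $D\ge1$ and
\begin{equation}\label{eq:hard}
L\le\frac{\sigma^4}{(2\nu D)^{C}}\cdot\frac{\min\{K,\sqrt n\}}{\sqrt r}.
\end{equation}
Let $\Phi$ be a matrix whose entries are polynomials of degree at most $D$ in $(Y,\overline Y)$, with coefficients depending arbitrarily on the masks. Then
\[
\E\|\Phi-ux^T\|_F^2\ge1-\frac{2L}{\sigma^2n}.
\]
\end{thm}

\begin{remark}
The zero estimator has risk $1$. So, for fixed $\nu$ and $\sigma$, polynomials of degree $n^{c\varepsilon}$ are asymptotically useless when $L$ is a factor $n^\varepsilon$ below $\min\{K,\sqrt n\}/\sqrt r$. For large $K$, small $\sigma$ and $L\ge C\log n$, this model has $\|x\|\approx1$, $\eta\lesssim\sigma$ and $\mu\asymp n/r$ with high probability. Corollary \ref{cor}(b) therefore applies to it. The statistical and low-degree thresholds differ when $\sqrt r\ll K\ll\sqrt{nr}$. For example, if $K=r=\sqrt n$, earlier guarantees need about $n^{1/2}$ masks, Algorithm \ref{alg} needs about $n^{1/4}$, and exhaustive search needs $\mathrm{polylog}(n)$.
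\end{remark}

\begin{remark}
Theorem \ref{thm:lowdeg} is unconditional, but it covers a restricted class of estimators and does not prove hardness for all polynomial-time algorithms. The upper bounds hold for each fixed pair $(h,x)$. Unlike \cite[Theorem 2.1]{LX}, they do not cover noise chosen after the masks are seen.
\end{remark}

\subsection{Recovery Algorithm}
Split the masks into two equal batches, and write each batch in the form \eqref{eq:model} with its own normalization. For a batch of $L$ masks put
\begin{equation}\label{eq:theta}
\theta=C_0\nu\sqrt{\log n/L},
\end{equation}
where $C_0$ is a large absolute constant. For an array $q=(q_k)_{k\in\Zn}$ of vectors, the second batch defines
\begin{equation}\label{eq:test}
b_j(q)=\sum_k\omega^{-jk}q_k,\qquad\Test(q)=\{j:\ |c_j^*b_j(q)|>\theta\|b_j(q)\|\}.
\end{equation}
It also defines the positive semidefinite matrices
\[
B_k=\|Y_k\|^2I-Y_kY_k^*,\qquad Q=\sum_kA_k^*B_kA_k .
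\]
We write $Q_T$ for the principal submatrix on $T$. For a cyclic interval $J$, let $P_J$ be the orthogonal projection onto $\{\widehat v:v\in\C^J\}$.

\begin{alg}\label{alg}
Step 1 uses the first batch, and the other steps use the second. Eigenvectors are chosen by a fixed rule.
\begin{enumerate}
\item[1.] Form a list of guesses for $u$. It contains a leading eigenvector of $W$, and the vectors $P_Jg_s$ for all $s\in\Zn$ and all cyclic intervals $J$, including $J=\Zn$.
\item[2.] Let $T$ be the union of the sets $\Test((\overline{g(k)}\,Y_k)_k)$ over all guesses $g=(g(k))_k$. If $T$ is empty, return zero.
\item[3.] Let $v\in\C^T$ be a unit eigenvector for the least eigenvalue of $Q_T$. Add $\Test((B_kA_kv)_k)$ to $T$. Repeat this step until $T$ does not change.
\item[4.] Return $x^\#=v$ and $u^\#_k=(A_kv)^*Y_k/\max\{\|A_kv\|^2,1/4\}$.
\end{enumerate}
\end{alg}

The algorithm uses polynomially many arithmetic operations and at most $n+1$ eigenvector computations. Its only parameter is $\nu$.

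The \emph{exhaustive variant} adds one guess, computed from the first batch. Define $\kappa_Y(U)$ as in \eqref{eq:kappa}, with $\|Y_k\|^2$ in place of $w_k$. The new guess is $G\overline v$, where $v$ solves
\begin{equation}\label{eq:exh}
\max\|G\overline v\|\quad\text{subject to}\quad\|v\|=1,\quad\kappa_Y(\supp v)\le\frac{c_1}{\theta^2\log n},
\end{equation}
and $c_1$ is a small absolute constant. The guess is omitted if no $v$ is feasible.

\section{Proof of Theorem \ref{thm:kernel}}\label{sec:kernel}
We first collect tools for one batch. They are stated for $\eta\le\sqrt2$ and $\theta\le1/100$. The abbreviation w.h.p.\ means with probability at least $1-n^{-a}$, where $a$ can be made any absolute constant by enlarging $C_0$ and the other constants. We intersect at most $O(n^4)$ such events.

Let $\mathcal L$ be a fixed linear map applied to the vector $\mathbf d$ of mask entries, or to its conjugate. Since $\E\|\mathcal L\mathbf d\|^2=\|\mathcal L\|_F^2$, Talagrand's inequality for convex Lipschitz functions \cite[Theorem 2.1.13]{Tao} gives
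\begin{equation}\label{eq:tal}
\mathbb P\Big\{\big|\|\mathcal L\mathbf d\|-\|\mathcal L\|_F\big|>C\nu\sqrt t\,\|\mathcal L\|\Big\}\le e^{-t},\qquad t\ge1 .
\end{equation}
In particular, for a fixed matrix $B$ and fixed vectors $a_i$, w.h.p.
\begin{equation}\label{eq:basic}
\|B\overline{c_j}\|\le\theta\|B\|_F,\qquad\Big\|\sum_ia_ic_i^T\Big\|_F=(1\pm\theta)\Big(\sum_i\|a_i\|^2\Big)^{1/2}.
\end{equation}
For the second bound, note that the map is a direct sum of $L$ identical maps, so $\|\mathcal L\|\le\|\mathcal L\|_F/\sqrt L$. By \eqref{eq:tal} and \eqref{eq:basic}, w.h.p.\ for all $j$ and $k$,
\begin{equation}\label{eq:E0}
\|c_j\|=1\pm\theta,\quad\|A_kx\|=1\pm\theta,\quad|(A_kx)^*Z_k|\le\theta\|Z_k\|,\quad\|Y_k\|^2=(1\pm4\theta)w_k .
\end{equation}
The last relation follows from the preceding two. Since $(G\overline v)_k=(A_kv)^*Y_k$, these also give
\begin{equation}\label{eq:Gx}
\|G\overline x-u\|\le5\theta .
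\end{equation}

We use the matrix Chernoff and Bernstein inequalities \cite[Theorems 1.1 and 1.4]{Tr} in the following form. If $B$ is a sum of independent positive semidefinite $m\times m$ matrices of norm at most $R$, then
\begin{align}
\mathbb P\{\lambda_{\min}(B)\le\tfrac12\lambda_{\min}(\E B)\}&\le m\,e^{-\lambda_{\min}(\E B)/(8R)},\label{eq:chern}\\
\mathbb P\{\|B-\E B\|>C(\sqrt{R\|\E B\|t}+Rt)\}&\le2m\,e^{-t}.\label{eq:bern}
\end{align}

For $U\subseteq\Zn$ put $\Pi_U(P)=\sum_{j\in U}M^{-j}PM^j$.

\begin{lem}\label{lem:schur}
For vectors $q_k$ that vanish whenever $w_k=0$,
\[
\sum_{j\in U}\Big\|\sum_k\omega^{-jk}q_k\Big\|^2\le\kappa(U)\sum_{k:\,w_k>0}\frac{\|q_k\|^2}{w_k}.
\]
If $P\succeq0$ and $P_{kk}\le w_k$ for all $k$, then $\|\Pi_U(P)\|\le\kappa(U)$. In particular, $\sum_{j\in S}\Sigma_j\preceq\kappa I$.
\end{lem}
\begin{proof}
The map $v\mapsto(\sqrt{w_k}\,\widehat v_k)_k$ on $\C^U$ has squared norm $\kappa(U)$. Applying its adjoint to each coordinate of $(q_k/\sqrt{w_k})_k$ gives the first claim. For the second, write $P=VV^*$ with rows $V_k$, and take $q_k=\overline{g(k)}V_k$. The left side is then $g^*\Pi_U(P)g$. Finally, $\Sigma_{kk}=w_k$.
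\end{proof}

The main estimate is the following lemma, proved in Section \ref{sec:gram}. Here $G_U$ consists of the columns indexed by $U$.

\begin{lem}\label{lem:gram}
Fix $U\supseteq S$ and put $\Delta=\theta+\nu\theta\sqrt{\kappa(U)/L}$. Then w.h.p.
\[
\Big\|G_UG_U^*-uu^*-\frac1L\Pi_U(YY^*)\Big\|\lesssim\Delta,\qquad\|G_U-ux_U^T\|^2\lesssim\frac{\kappa(U)}L+\Delta .
\]
In particular, if $\theta^2\kappa\le1$, then w.h.p.
\begin{equation}\label{eq:GS}
\|G_S-ux_S^T\|^2\lesssim\theta\sqrt\kappa .
\end{equation}
\end{lem}

\begin{proof}[Proof of Theorem \ref{thm:kernel}]
The claim is trivial if $\theta>1/100$. Otherwise take $U=\Zn$ in Lemma \ref{lem:gram}. Orthogonality of characters gives $\Pi_{\Zn}(YY^*)=n\diag(\|Y_k\|^2)$. Hence
\[
\|W-uu^*\|\lesssim\theta+\nu\theta\sqrt{\mu/L}.
\]
The Davis--Kahan theorem gives $\dist(u^\#,u)\lesssim\|W-uu^*\|$.
\end{proof}

\section{Proof of Theorem \ref{thm:kernel-lower}}
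\begin{proof}
Put $a_j=(\omega^{jk}d_{l,j})_{k\in\Omega,\,l\le L}\in\C^{rL}$ and $B=n^{-1}\sum_ja_ja_j^*$. Then $\E B=I$ and $\|a_j\|^2\le\nu^2rL$. By independence and \eqref{eq:chern},
\begin{equation}\label{eq:B}
\E\|B-I\|_F^2\le\frac{\nu^2r^2L^2}{n},\qquad\mathbb P\{B\not\succeq I/2\}\le rL\,e^{-\mu/(8\nu^2L)} .
\end{equation}
Fix masks with $B\succeq I/2$. Given $\epsilon$, the nonzero rows of $\sqrt{rL}\,Y$ form a $\mathcal{CN}(0,\Theta B\Theta^*)$ vector, where $\Theta$ is a diagonal unitary matrix. Let $\mathsf P$ be the joint law of $\epsilon$ and this vector. Let $\mathsf Q$ be the law under which the vector is $\mathcal{CN}(0,I)$ and independent of $\epsilon$. In terms of the eigenvalues $\lambda_i$ of $B$,
\[
\mathrm{KL}(\mathsf P\|\mathsf Q)=\sum_i(\lambda_i-1-\log\lambda_i)\le\sum_i\frac{(\lambda_i-1)^2}{\lambda_i}\le2\|B-I\|_F^2 .
\]
For $\|a\|\le1$ and every integer $m\ge0$,
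\[
\E\Big|\sum_ka_k\epsilon_k\Big|^{2m}=\sum_{|\alpha|=m}\binom m\alpha^2\prod_k|a_k|^{2\alpha_k}\le m!\,.
\]
So $f=\frac r2|u^*u^\#|^2$ satisfies $\E_{\mathsf Q}e^f\le2$. The entropy inequality $\E_{\mathsf P}f\le\mathrm{KL}(\mathsf P\|\mathsf Q)+\log\E_{\mathsf Q}e^f$ gives
\[
\E_{\mathsf P}|u^*u^\#|^2\le\frac{4\|B-I\|_F^2+2}{r}.
\]
For all other masks use the bound $1$. Averaging with \eqref{eq:B} completes the proof.
\end{proof}

\section{Proof of Theorem \ref{thm:sparse}}
\begin{proof}
The noise matrix of a batch is $\sqrt2$ times a column submatrix of $Z$. So $w_k$, $\kappa$, $\mu$, $\eta^2$ and $\Sigma$ (in the semidefinite order) increase by at most a factor $2$ on passing to a batch. We absorb such factors into the constants. By hypothesis, $\theta^2\kappa$ is as small an absolute constant as we wish.

\medskip\noindent\textbf{Step 1: No index outside $S$ is selected.}
Consider an auxiliary run in which each set $\Test(q)$ is replaced by $\Test(q)\cap S$. The data $Y$ depend only on the codes in $S$. The same is true of $Q_T$ and $A_kv$ when $T\subseteq S$ and $v\in\C^T$. Thus the $O(n^3)$ arrays $q$ tested in this run are independent of the second-batch codes $c_j$ with $j\notin S$. By \eqref{eq:basic} and a union bound, w.h.p.\ no such $j$ passes any of these tests. By induction the true run then coincides with the auxiliary run, so $T\subseteq S$ throughout.

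\medskip\noindent\textbf{Step 2: Bound the energy missed by a guess.}
Condition on the first batch and fix a guess $g$. For $q_k=\overline{g(k)}Y_k$, equation \eqref{eq:model} gives
\[
b_j=x_j(g^*u)c_j+b_j',\qquad b_j'=\sum_{i\ne j}x_i(g^*M^{i-j}u)c_i+(g^*M^{-j}Z)^T .
\]
The vector $b_j'$ is independent of $c_j$. By \eqref{eq:basic}, w.h.p.\ $|c_j^*b_j'|\le\theta\|b_j'\|$ and $\|b_j'\|^2\lesssim g^*\Sigma_jg$. If $j$ fails the test, then
\[
|x_j|\,|g^*u|\,\|c_j\|(\|c_j\|-\theta)\le2\theta\|b_j'\|.
\]
Let $T_0$ be the set formed in line 2 of the algorithm. We have shown that w.h.p., for every guess $g$,
\begin{equation}\label{eq:miss}
p_j|g^*u|^2\lesssim\theta^2g^*\Sigma_jg\qquad\text{for all }j\in S\setminus T_0 .
\end{equation}
Call $g\ne0$ \emph{aligned} if $|g^*u|\ge\|g\|/2$. If some guess is aligned, then \eqref{eq:miss} and Lemma \ref{lem:schur} give $\sum_{j\notin T_0}p_j\lesssim\theta^2\kappa$, and so
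\begin{equation}\label{eq:T0}
\sum_{j\notin T_0}p_j\le\frac14 .
\end{equation}

\medskip\noindent\textbf{Step 3: Each hypothesis implies \eqref{eq:T0}.}
The random objects in this step belong to the first batch. Write
\begin{equation}\label{eq:split}
g_s=\widetilde x_su+e_s,\quad\widetilde x_s=\|c_s\|^2x_s,\quad e_s=M^{-s}Y^{(s)}\overline{c_s},\quad Y^{(s)}=Y-x_sM^su\,c_s^T .
\end{equation}
The matrix $Y^{(s)}$ is independent of $c_s$. Using both parts of \eqref{eq:basic}, for each fixed matrix $P$ we have w.h.p.
\begin{equation}\label{eq:seed}
\|Pe_s\|^2\le\theta^2\|PM^{-s}Y^{(s)}\|_F^2\lesssim\theta^2\tr(P\Sigma_sP^*).
\end{equation}

\emph{(i) $\theta^2\sqrt\mu$ is small.} By the proof of Theorem \ref{thm:kernel}, the leading eigenvector of $W$ is aligned w.h.p.

\emph{(ii) $\theta^2N$ is small.} We have $P_Iu=u$ and $\sum_{s\in S}M^sP_IM^{-s}=\sum_{s\in S}P_{I+s}$, and this sum has norm at most $N$. Hence $\sum_{s\in S}\tr(P_I\Sigma_s)\le N\tr\Sigma\le2N$. Some deterministic $s\in S$ therefore has $\tr(P_I\Sigma_s)\le2Np_s$. By \eqref{eq:seed}, $\|P_Ie_s\|^2\lesssim\theta^2Np_s$, so $P_Ig_s$ is aligned.

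\emph{(iii) $\theta^2\gamma$ is small.} Let $s$ attain the minimum in \eqref{eq:gamma}. The guess $g_s$ need not be aligned, so we use \eqref{eq:miss} directly. Taking $P=u^*$ in \eqref{eq:seed} gives $|u^*e_s|^2\lesssim\theta^2\gamma p_s$, and hence $|g_s^*u|^2\ge p_s/2$. Taking $P=(\sum_{j\in S\setminus\{s\}}\Sigma_j)^{1/2}$ gives
\[
\sum_{j\in S\setminus\{s\}}g_s^*\Sigma_jg_s\le2|\widetilde x_s|^2\kappa+2\|Pe_s\|^2\lesssim p_s(\kappa+\theta^2\gamma^2).
\]
So the missed indices other than $s$ carry energy $O(\theta^2\kappa+\theta^4\gamma^2)$. Taking $P$ to be the identity gives $\|g_s\|^2\lesssim p_s+\theta^2$. If $s$ itself is missed, then \eqref{eq:miss} yields $p_s^2\lesssim\theta^2(p_s+\theta^2)$, so $p_s\lesssim\theta^2$. This proves \eqref{eq:T0}.

\emph{(iv) The exhaustive variant.} Condition on the codes in $S$. For $U\subseteq S^c$ and $v\in\C^U$, the vector $G\overline v=((A_kv)^*Y_k)_k$ is linear in the conjugates of the remaining mask entries. This map has squared Frobenius norm $\|v\|^2\|Y\|_F^2/L\le\|v\|^2\kappa_Y(U)/L$. Its squared operator norm is at most $\|v\|_\infty^2\kappa_Y(U)/L$, because
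\[
\|G\overline v\|^2\le\sum_k\|Y_k\|^2\|A_kv\|^2\le\frac{\kappa_Y(U)}L\sum_l\|d_l\odot v\|^2 .
\]
Apply \eqref{eq:tal} with $t=C|U|\log n$, and take a union bound over all nonempty $U\subseteq S^c$ and all $v\in\{\pm1\pm\mathrm i\}^U$. By convexity, w.h.p.
\[
\|G\overline v\|\lesssim\theta\sqrt{\kappa_Y(U)|U|}\,\|v\|_\infty\qquad\text{for all }U\subseteq S^c,\ v\in\C^U .
\]
Let $v$ solve \eqref{eq:exh}. Sort the moduli of its entries outside $S$ as $v_{(1)}\ge v_{(2)}\ge\cdots$, and group the ranks into blocks $[2^m,2^{m+1})$. Since $\sum_m2^mv_{(2^m)}^2\le2$ and $\kappa_Y$ is monotone,
\[
\|G\overline{v_{S^c}}\|\lesssim\sqrt{\frac{c_1}{\log n}}\sum_m2^{m/2}v_{(2^m)}\lesssim\sqrt{c_1}.
\]
Together with \eqref{eq:GS}, this puts $G\overline v$ within $1/10$ of a multiple of $u$. Under hypothesis (b), $x$ is feasible in \eqref{eq:exh} by \eqref{eq:E0}. So $\|G\overline v\|\ge1-5\theta$ by \eqref{eq:Gx}, and $G\overline v$ is aligned.

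\medskip\noindent\textbf{Step 4: The iteration stops only near $x$.}
From now on all quantities belong to the second batch. The output has $\|x^\#\|\le1$ and $\|u^\#\|\le2\|Y\|_F\lesssim1$. We may therefore assume that $\eta$ is below a small absolute constant.

On $\C^S$, the form $\sum_kw_k\|A_kv\|^2$ is a sum of $L$ independent positive semidefinite forms, each of norm at most $\nu^2\kappa/L$. Its mean is $(1+\eta^2)\|v\|^2$. By \eqref{eq:bern} and \eqref{eq:E0}, w.h.p.
\begin{equation}\label{eq:iso}
\sum_k\|Y_k\|^2\|A_kv\|^2=\big(1+\eta^2+O(\theta\sqrt\kappa)\big)\|v\|^2\qquad\text{for all }v\in\C^S .
\end{equation}
Since $v^*Qv=\sum_k\|Y_k\|^2\|A_kv\|^2-\|G\overline v\|^2$, the bounds \eqref{eq:GS} and \eqref{eq:iso} give
\begin{equation}\label{eq:Q}
\|Q_S-(I-x_Sx_S^*)\|\le0.01 .
\end{equation}
The number $(A_kx)^*B_kA_kx$ is the Gram determinant of $A_kx$ and $Y_k$. It is unchanged when $Y_k$ is replaced by $Z_k$, so $x^*Qx\le2\eta^2$. Thus the two least eigenvalues of $Q_S$ satisfy $\lambda_1\le2\eta^2$ and, if $K\ge2$, $\lambda_2\ge0.99$.

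Let $T$ and $v$ be the final set and vector, and put $\lambda=v^*Qv$. As $T\supseteq T_0$, the bounds \eqref{eq:T0} and \eqref{eq:Q} give $\lambda\le1/2$. Put $q_k=B_kA_kv$, so that $(Qv)_j=c_j^*b_j(q)$. The identity $B_k^2=\|Y_k\|^2B_k$ gives $\sum_k\|q_k\|^2/w_k\le2\lambda$. On $T$ we have $Qv=\lambda v$, and every $j\in S\setminus T$ fails the test. Hence Lemma \ref{lem:schur} gives
\[
\|Q_Sv\|^2\le\lambda^2+\theta^2\sum_{j\in S}\|b_j(q)\|^2\le\lambda^2+2\theta^2\kappa\lambda\le0.51\lambda .
\]
Expanding $v$ in eigenvectors of $Q_S$ gives $\|Q_Sv\|^2\ge0.99(\lambda-\lambda_1)$. Therefore $\lambda\le3\lambda_1\le6\eta^2$.

The product $u^\#(x^\#)^T$ does not depend on the phase of $v$. So write $v=\alpha x+v_\perp$ with $\alpha\ge0$ and $v_\perp\perp x$. By \eqref{eq:Q},
\[
0.99\|v_\perp\|^2\le v_\perp^*Qv_\perp\le2\lambda+2x^*Qx\le16\eta^2 .
\]
Thus $\|v-x\|\le\sqrt2\|v_\perp\|\lesssim\eta$.

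\medskip\noindent\textbf{Step 5: Estimate the kernel.}
The map $\psi(a)=a/\max\{\|a\|^2,1/4\}$ is $4$-Lipschitz and bounded by $2$. We have $u_k^\#=\psi(A_kv)^*Y_k$, and \eqref{eq:E0} gives $\psi(A_kx)^*Y_k=u_k+\psi(A_kx)^*Z_k$. Hence
\[
|u_k^\#-u_k|\le4\|Y_k\|\,\|A_k(v-x)\|+2\|Z_k\| .
\]
By \eqref{eq:iso}, $\|u^\#-u\|\lesssim\|v-x\|+\eta\lesssim\eta$. This proves \eqref{eq:goal}.
\end{proof}

\section{Proof of Corollary \ref{cor}}
\begin{proof}
(a) Put $\Gamma^2=\sum_{s\ne j}\tr(\Sigma_s\Sigma_j)$, with both indices in $S$. Average the bracket in \eqref{eq:gamma} with weights $p_s$. Jensen's inequality and Lemma \ref{lem:schur} give
\begin{equation}\label{eq:Gamma}
\gamma\le\kappa+\Gamma,\qquad\Gamma^2\le K\kappa\tr\Sigma\le2K\kappa .
\end{equation}
If $Z=0$, choose instead $s$ with $p_s=\|x\|_\infty^2$. Then $\Sigma\preceq p_s\Pi_{-S}(uu^*)$, and $\kappa(-S)=\kappa$ by conjugation. Hence $u^*\Sigma_su\le p_s\kappa$ and $\gamma\le\kappa+\sqrt\kappa/\|x\|_\infty$. Now apply Theorem \ref{thm:sparse}.

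(b) Let the amplitudes $\alpha_1,\dots,\alpha_K$ have positions $t_1,\dots,t_K$. Put $t_0=0$, $V_0=ZZ^*$, and $V_b=|\alpha_b|^2uu^*$ for $b\ge1$. Then
\[
\Gamma^2=\sum_{1\le a\ne a'\le K}\ \sum_{b,b'=0}^Kf_{bb'}(t_b-t_a-t_{b'}+t_{a'}),\qquad f_{bb'}(\tau)=\tr(M^\tau V_bM^{-\tau}V_{b'})\ge0 .
\]
Orthogonality of characters gives
\[
\frac1n\sum_\tau\sum_{b,b'}f_{bb'}(\tau)=\sum_kw_k^2\le\frac{2\mu}n .
\]
The terms with $(b,b')=(a,a')$ contribute at most $1$ to $\Gamma^2$. In every other term, $t_a$ or $t_{a'}$ has coefficient $\pm1$ or $\pm2$ in the argument of $f_{bb'}$. Conditioning on the at most three other positions involved shows that this argument takes each value with probability at most $8/n$. So $\E\Gamma^2\le1+16K^2\mu/n$.

Next, $\kappa$ is the norm of the matrix $(\sum_kw_k\omega^{(j-i)k})_{i,j\in S}$. Its diagonal entries are at most $2$. By Parseval's identity, its off-diagonal part has expected squared Frobenius norm at most $K^2\sum_kw_k^2$. Markov's inequality and \eqref{eq:Gamma} show that, with probability at least $1-\beta$,
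\[
\kappa+\gamma\lesssim\beta^{-1/2}\big(1+K\sqrt{\mu/n}\big).
\]

Finally, $\kappa(U)=\|\sum_{j\in U}\phi_j\phi_j^*\|$, where $\phi_j=(\sqrt{w_k}\,\omega^{jk})_k$ and $\|\phi_j\|^2\le2$. Let $U$ contain each position independently with probability $\min\{1,2K/n\}$. The mean of the sum has norm at most $2K\mu/n$, so \eqref{eq:bern} gives $\kappa(U)\lesssim K\mu/n+\log n$ w.h.p. Since $\mathbb P\{|U|\ge K\}\ge1/2$ and $\kappa(\cdot)$ is monotone, the same bound holds for $S$ with at most twice the failure probability. The three conditions now follow from Theorem \ref{thm:sparse}.
\end{proof}

\section{Proof of Theorem \ref{thm:lowdeg}}\label{sec:lowdeg}
We write $\cum$ for the joint cumulant. The next lemma is \cite[Theorem 2.2]{SW}. We include a short proof that covers complex targets.

\begin{lem}\label{lem:SW}
Let $X\in\mathbb R^{n'}$ and $V\in\C$ be bounded random variables, and let $\zeta$ be a standard Gaussian vector independent of them. Every complex polynomial $f$ of degree at most $D$ satisfies
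\[
\E|f(X+\zeta)-\overline V|^2\ge\E|V|^2-\sum_{m=0}^D\frac1{m!}\sum_{i_1,\dots,i_m}|\cum(V,X_{i_1},\dots,X_{i_m})|^2 .
\]
\end{lem}
\begin{proof}
Write $\Psi(s)=\E[Ve^{s\cdot X}]/\E e^{s\cdot X}=\sum_\alpha\Psi_\alpha s^\alpha/\alpha!$. The $\Psi_\alpha$ are the cumulants above, and the subtracted sum is $A=\sum_{|\alpha|\le D}|\Psi_\alpha|^2/\alpha!$. Put $F(z)=\E f(X+z)$. Taylor's formula gives $\E[Vf(X+z)]=\Psi(\partial)F(z)$. The Hermite expansion and Jensen's inequality give
\[
\sum_\alpha\frac{|\E\,\partial^\alpha F(\zeta)|^2}{\alpha!}=\E|F(\zeta)|^2\le\E|f(X+\zeta)|^2 .
\]
By Cauchy--Schwarz, $|\E Vf(X+\zeta)|^2\le A\,\E|f(X+\zeta)|^2$. Expanding the square proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lowdeg}]
Put $\Lambda=rL^2/\min\{K^2,n\}$, so $\Lambda\le1$. For a complex number $a$, write $a^+=a$ and $a^-=\overline a$. All cumulants are taken with the masks fixed.

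\medskip\noindent\textbf{Step 1: Reduce to cumulants.}
For $k\in\Omega$, the variable $\sqrt{rL}\,Y_{kl}$ equals $\epsilon_kX_{kl}$ plus $\mathcal{CN}(0,\sigma^2)$ noise, where $X_{kl}=\sum_jx_j\omega^{jk}d_{l,j}$. Apply Lemma \ref{lem:SW} to each target $\epsilon_{k_0}x_{j_0}$. The map $\sqrt2(\operatorname{Re}a,\operatorname{Im}a)\mapsto(a,\overline a)$ is unitary, so
\begin{equation}\label{eq:risk}
\E\|\Phi-ux^T\|_F^2\ge1-\frac1r\sum_{m=0}^D\sigma^{-2m}\mathcal S_m,\qquad\mathcal S_m=\sum\E|\cum(V_0,\dots,V_m)|^2 .
\end{equation}
Here $V_i=(\epsilon_{k_i}X_i)^{s_i}$, with $X_0=x_{j_0}$, $s_0=-$, and $X_i=X_{k_il_i}$ for $i\ge1$. The sum in $\mathcal S_m$ runs over $j_0$, all $k_i\in\Omega$, and all $l_i$ and $s_i$ with $i\ge1$. The expectation is over the masks. Direct calculation gives $\mathcal S_0=0$ and $\mathcal S_1=rL/n$. Put $q=m+1$.

\medskip\noindent\textbf{Step 2: Expand over partitions.}
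The formula for cumulants of products \cite{LSh} and the independence of $\epsilon$ and $x$ give
\begin{equation}\label{eq:LS}
\cum(V_0,\dots,V_m)=\sum_{\pi,\rho}\ \prod_{B\in\pi}\cum(X_i^{s_i}:i\in B)\prod_{B'\in\rho}\cum(\epsilon_{k_i}^{s_i}:i\in B').
\end{equation}
The sum is over pairs of partitions of $\{0,\dots,m\}$ whose join has a single block. By phase invariance, a term vanishes unless every block has equally many signs $+$ and $-$. In particular, $q$ is even. The $k_i$ must also be constant on each block of $\rho$, and the last product is at most $q^{2q}$ in modulus.

Let $\chi_b$ be the cumulant of $b$ copies each of $x_j$ and $\overline{x_j}$. The moment--cumulant formula gives $\chi_1=1/n$ and $|\chi_b|\le(2b)^{4b}K^{1-b}/n$. Consider a block $B\in\pi$ of size $2b$. If $0\in B$, we call $B$ the \emph{root}, and its factor is at most $\nu^{2b}|\chi_b|$ in modulus. Otherwise its factor is $\chi_bT_B$, where
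\[
T_B=\sum_j\prod_{i\in B}(\omega^{jk_i}d_{l_i,j})^{s_i}.
\]
The summands are independent and bounded, so
\begin{equation}\label{eq:TB}
|\E T_B|\le\nu^{2b}n,\qquad\big(\E|T_B-\E T_B|^q\big)^{1/q}\le C\nu^{2b}\sqrt{qn}.
\end{equation}
Moreover, $\E T_B=0$ unless
\begin{equation}\label{eq:flow}
\sum_{i\in B}s_ik_i\equiv0\pmod n\quad\text{and no value occurs exactly once in }(l_i)_{i\in B}.
\end{equation}

\medskip\noindent\textbf{Step 3: Remove the means of the pairs.}
For a nonroot block $B=\{i,i'\}$ with opposite signs, $\chi_1\E T_B$ is the indicator of $(k_i,l_i)=(k_{i'},l_{i'})$. Add independent $\mathcal{CN}(0,a)$ variables to the $X_{kl}$, leaving $X_0$ unchanged. This adds $a$ times that indicator to each such factor in \eqref{eq:LS}, and changes no other factor.

After multiplication by the $\epsilon_k$, the added array is still independent of $(\epsilon,x)$. It does not enter $V_0$, so the left side of \eqref{eq:LS} is unchanged. The right side is therefore a polynomial in $a$ that is constant for $a\ge0$, and we may evaluate it at $a=-1$. Thus $T_B$ may be replaced by $T_B-\E T_B$ for all nonroot pairs at once.

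For each larger nonroot block, expand $T_B=\E T_B+(T_B-\E T_B)$. Call the block a \emph{mean block} or a \emph{centered block} according to the term chosen. Nonroot pairs are centered blocks, so every mean block has $b\ge2$. There are at most $q^{Cq}$ choices of signs, partitions and block types. Fix one choice, with $t$ mean blocks.

\medskip\noindent\textbf{Step 4: Count the frequencies.}
We claim that at most $r^{q/2-t}$ tuples $(k_0,\dots,k_m)$ contribute. Form a bipartite multigraph on the blocks of $\pi$ and $\rho$, with one edge for each $i$ joining the two blocks that contain $i$. Orient this edge according to $s_i$. The graph is connected, and each vertex has equal in-degree and out-degree. So it has an Euler circuit.

Merge the two edges used at each passage of the circuit through a block of $\rho$. This gives a connected multigraph on the blocks of $\pi$ with $q/2$ edges, each carrying a single frequency. Choose a spanning tree rooted at the root block. At a mean block, \eqref{eq:flow} determines the frequency on the edge to its parent from the other incident frequencies. Working from the leaves upward, $t$ frequencies are determined by the remaining $q/2-t$. This proves the claim.

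\medskip\noindent\textbf{Step 5: Sum the contributions.}
By \eqref{eq:flow}, a mean block has at most $(2b)^{2b}L^b$ contributing choices of $(l_i)$. A centered block has $L^{2b}$ choices. The root has $L^{2b-1}$ choices, together with $n$ choices of $j_0$. Distribute the frequency count as $r^{b-1}$ for each mean block and $r^b$ for every other block.

By H\"older's inequality and \eqref{eq:TB}, the expected square of the chosen term, summed over all labels, is at most $(\nu q)^{Cq}$ times a product of the following factors:
\begin{align*}
\text{root:}&\quad(K^{1-b}/n)^2\,n\,L^{2b-1}r^b=\frac{rL}n\Big(\frac{rL^2}{K^2}\Big)^{b-1}\le\frac{rL}n\Lambda^{(b-1)/2},\\
\text{centered:}&\quad(K^{1-b}/n)^2\,n\,L^{2b}r^b=\frac{rL^2}n\Big(\frac{rL^2}{K^2}\Big)^{b-1}\le\Lambda^{b/2},\\
\text{mean:}&\quad(K^{1-b}/n)^2\,n^2L^br^{b-1}\le\Big(\frac{rL^2}{K^2}\Big)^{b-1}\le\Lambda^{b/2}.
\end{align*}
The last line uses $b\ge2$. The values of $b$ sum to $q/2$. By Cauchy--Schwarz over the choices in Step 3,
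\[
\mathcal S_{q-1}\le(\nu q)^{C'q}\,\frac{rL}n\,\Lambda^{(q-2)/4}.
\]
For $4\le q\le D+1$ we have $q\le2D$ and $q\le2(q-2)$. So the quantity subtracted in \eqref{eq:risk} is at most
\[
\frac L{\sigma^2n}\sum_{i\ge0}\Big(\frac{(2\nu D)^{4C'}\sqrt\Lambda}{\sigma^4}\Big)^i\le\frac{2L}{\sigma^2n},
\]
provided the constant in \eqref{eq:hard} is at least $4C'+1$.
\end{proof}

\section{Proof of Lemma \ref{lem:gram}}\label{sec:gram}
\begin{proof}
We use the decomposition \eqref{eq:split} and regard $x$ and $\widetilde x$ as vectors indexed by $U$. Then $G_U=u\widetilde x^T+E$, where $E$ has columns $e_j$. Put $H_j=\overline{c_j}c_j^T-I/L$, so that
\begin{equation}\label{eq:EE}
EE^*=\Xi+\frac1L\sum_{j\in U}M^{-j}Y^{(j)}Y^{(j)*}M^j,\qquad\Xi=\sum_{j\in U}M^{-j}Y^{(j)}H_jY^{(j)*}M^j .
\end{equation}

\medskip\noindent\textbf{Step 1: Bound a decoupled sum.}
For a fixed set $J\subseteq\Zn$, let
\[
Y_J=\sum_{i\in J}x_iM^iu\,c_i^T+Z,\qquad\Xi_J=\sum_{j\in U\setminus J}M^{-j}Y_JH_jY_J^*M^j .
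\]
Condition on the codes in $J$, and put $\varrho=\max_{k:\,w_k>0}\|(Y_J)_k\|^2/w_k$. Rows with $w_k=0$ vanish. Suppose first that $\varrho\le1$.

The vectors $\xi_j=M^{-j}Y_J\overline{c_j}$, $j\in U\setminus J$, are independent. With $X_j=\xi_j\xi_j^*$ we have $\Xi_J=\sum_j(X_j-\E X_j)$, and Lemma \ref{lem:schur} gives $\|\sum_j\E X_j\|\le\kappa(U)/L$. By \eqref{eq:tal},
\[
(\E\|\xi_j\|^m)^{1/m}\lesssim\nu\sqrt{m/L},\qquad(\E|a^*\xi_j|^4)^{1/2}\lesssim\nu^2\,\E|a^*\xi_j|^2
\]
for all $m\ge1$ and all vectors $a$. Apply Cauchy--Schwarz to $a^*X_j^ma=\|\xi_j\|^{2m-2}|a^*\xi_j|^2$. With $R=C\nu^2/L$, this gives
\[
\E X_j^m\preceq C\nu^2\,m!\,R^{m-1}\,\E X_j\qquad(m\ge2).
\]
Since $\log A\preceq A-I$ for $A\succ0$, it follows that for $|\lambda|\le1/(2R)$,
\[
\log\E e^{\lambda X_j}\preceq(\lambda+C\nu^2R\lambda^2)\,\E X_j .
\]
Iterate the inequality $\E\tr e^{A+X}\le\tr e^{A+\log\E e^X}$, valid for fixed Hermitian $A$ and random Hermitian $X$ \cite[Corollary 3.3]{Tr}. We obtain $\E\tr e^{\lambda\Xi_J}\le n\exp(CR^2\kappa(U)\lambda^2)$, and hence
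\[
\mathbb P\big\{\|\Xi_J\|>CR(\sqrt{\kappa(U)t}+t)\big\}\le2ne^{-t}.
\]
For general $\varrho$, homogeneity multiplies the threshold by $\varrho$. Take $p=2+\log n$. By \eqref{eq:tal}, $(\E\varrho^p)^{1/p}\lesssim n^{1/p}(1+\nu\sqrt{p/L})^2\lesssim1$. Integrating the tail and removing the conditioning gives
\begin{equation}\label{eq:XiJ}
(\E\|\Xi_J\|^p)^{1/p}\lesssim R\big(\sqrt{\kappa(U)\log n}+\log n\big)\lesssim\Delta .
\end{equation}

\medskip\noindent\textbf{Step 2: Remove the decoupling.}
We adapt the usual random-subset argument \cite[Section 6.1]{Ve}. Let $J$ contain each index independently with probability $t$, and put
\[
F(t)=\sum_{j\in U}\E_J\big[M^{-j}Y_{J\setminus\{j\}}H_jY_{J\setminus\{j\}}^*M^j\big].
\]
Then $\E_J\Xi_J=(1-t)F(t)$ and $F(1)=\Xi$. Since $F$ is a polynomial of degree at most two,
\[
\Xi=F(0)-3F(1/3)+3F(2/3).
\]
By \eqref{eq:XiJ} and Minkowski's inequality, $(\E\|\Xi\|^p)^{1/p}\lesssim\Delta$. Markov's inequality gives $\|\Xi\|\lesssim\Delta$ w.h.p.

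\medskip\noindent\textbf{Step 3: Bound the remaining terms.}
Assume \eqref{eq:E0} and \eqref{eq:Gx}. Since $M^{-j}Y^{(j)}=M^{-j}Y-x_juc_j^T$,
\[
\sum_{j\in U}M^{-j}Y^{(j)}Y^{(j)*}M^j=\Pi_U(YY^*)-G\overline x\,u^*-u(G\overline x)^*+\sum_jp_j\|c_j\|^2uu^* .
\]
The last three terms have norm $O(1)$. So \eqref{eq:EE} and Lemma \ref{lem:schur} give
\[
\Big\|EE^*-\frac1L\Pi_U(YY^*)\Big\|\lesssim\Delta,\qquad\|E\|^2\lesssim\frac{\kappa(U)}L+\Delta .
\]
As $\|\widetilde x-x\|\le3\theta$, the second assertion of the lemma follows, and with it \eqref{eq:GS}. Also, $E\overline x=G\overline x-u\,\widetilde x^T\overline x$ has norm $O(\theta)$. Therefore
\[
\|E\overline{\widetilde x}\|\lesssim\theta+\theta\|E\|\lesssim\theta+\theta\sqrt{\kappa(U)/L}+\theta\sqrt\Delta\lesssim\Delta .
\]
Substituting these bounds into
\[
G_UG_U^*=\|\widetilde x\|^2uu^*+E\overline{\widetilde x}\,u^*+u(E\overline{\widetilde x})^*+EE^*
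\]
proves the first assertion.
\end{proof}

\begin{thebibliography}{99}
\bibitem{Ah} A. Ahmed, Blind deconvolution using modulated inputs, arXiv:1811.08453.
\bibitem{BR} S. Bahmani and J. Romberg, Lifting for blind deconvolution in random mask imaging: identifiability and convex relaxation, \emph{SIAM J. Imaging Sci.} 8 (2015); arXiv:1501.00046.
\bibitem{BRc} S. Bahmani and J. Romberg, Compressive deconvolution in random mask imaging, \emph{IEEE Trans. Comput. Imaging} 1 (2015).
\bibitem{BRn} S. Bahmani and J. Romberg, Near-optimal estimation of simultaneously sparse and low-rank matrices from nested linear measurements, arXiv:1506.08159.
\bibitem{CLCPC} C. Cai, G. Li, Y. Chi, H. V. Poor and Y. Chen, Subspace estimation from unbalanced and incomplete data matrices: $\ell_{2,\infty}$ statistical guarantees, \emph{Ann. Statist.} 49 (2021).
\bibitem{DKWB} Y. Ding, D. Kunisky, A. S. Wein and A. S. Bandeira, Subexponential-time algorithms for sparse PCA, \emph{Found. Comput. Math.} 24 (2024).
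\bibitem{DTDS} D. L. Donoho, Y. Tsaig, I. Drori and J.-L. Starck, Sparse solution of underdetermined systems of linear equations by stagewise orthogonal matching pursuit, \emph{IEEE Trans. Inform. Theory} 58 (2012).
\bibitem{FP} L. Florescu and W. Perkins, Spectral thresholds in the bipartite stochastic block model, \emph{Conference on Learning Theory}, 2016.
\bibitem{HA} H. Hameed and A. Ahmed, Blind deconvolution demixing using modulated inputs, arXiv:2602.13481.
\bibitem{HL} G. Huang and S. Li, PhaseLift for coded diffraction patterns: optimal sampling rate, arXiv:2608.02450.
\bibitem{LSh} V. P. Leonov and A. N. Shiryaev, On a method of calculation of semi-invariants, \emph{Theory Probab. Appl.} 4 (1959).
\bibitem{LX} S. Li and Y. Xia, Stable recovery guarantees for blind deconvolution under random mask assumption, arXiv:2503.03765.
\bibitem{LLB} Y. Li, K. Lee and Y. Bresler, Blind gain and phase calibration via sparse spectral methods, arXiv:1712.00111.
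\bibitem{LS} S. Ling and T. Strohmer, Self-calibration and bilinear inverse problems via linear least squares, \emph{SIAM J. Imaging Sci.} 11 (2018).
\bibitem{SW} T. Schramm and A. S. Wein, Computational barriers to estimation from low-degree polynomials, \emph{Ann. Statist.} 50 (2022); arXiv:2008.02269.
\bibitem{TR} G. Tang and B. Recht, Convex blind deconvolution with random masks, \emph{Classical Optics}, 2014.
\bibitem{Tao} T. Tao, \emph{Topics in Random Matrix Theory}, American Mathematical Society, 2012.
\bibitem{Tr} J. A. Tropp, User-friendly tail bounds for sums of random matrices, \emph{Found. Comput. Math.} 12 (2012).
\bibitem{TG} J. A. Tropp and A. C. Gilbert, Signal recovery from random measurements via orthogonal matching pursuit, \emph{IEEE Trans. Inform. Theory} 53 (2007).
\bibitem{Ve} R. Vershynin, \emph{High-Dimensional Probability}, Cambridge University Press, 2018.
\bibitem{XLTK} G. Xu, H. Liu, L. Tong and T. Kailath, A least-squares approach to blind channel identification, \emph{IEEE Trans. Signal Process.} 43 (1995).
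\end{thebibliography}
\end{document}
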